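# Near-Optimal Service Function Chaining with Quasi-Polylogarithmic Switch Memory in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much memory does a switch need before memory stops limiting throughput? We study this question for known demands, links with equal capacity in both directions, and switches that forward on a stack of labels, as in MPLS. Let $N=nU/\epsilon$, where $n$ is the number of nodes and $U$ is the ratio of the largest capacity to the smallest. We prove that every feasible service-chain flow can be carried at a $1-\epsilon$ fraction of its rate with table size $(\epsilon^{-1}\log N)^{O(\log\log N)}$ per port, and with the same stack depth per stage of the chain. Besides these tables, the sources hold initial stacks, at most as many as there are commodities, links and middleboxes together. Earlier table bounds for short headers were linear in the network size or lost a polylogarithmic factor in throughput. We also prove a matching lower bound. For $U\le n$ and $2^{-\sqrt{\log n}}\le\epsilon\le1/\log n$, the larger of the two resources is $(1/\epsilon)^{\Theta(\log\log n)}$ in the worst case. It can be polynomial in $n$ if the exact optimum is required or if links are one-way.**

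## I. Introduction

A service chain forces traffic through a prescribed sequence of middleboxes. With unlimited switch memory, the best routing of such traffic is given by a linear program. Gushchin, Walid and Tang [1], following Cohen et al. [2], account for limited memory by charging a switch one rule each time a path visits it, and they select paths by randomized rounding. Under this accounting, the memory of a switch must grow with the number of commodities that cross it. Labels allow commodities to share rules, so the underlying question remains: how small can the tables be if nearly all of the throughput is to be kept?

Two kinds of answers are known. Optimal link loads can be kept with a number of labels that is linear in the size of the whole network [3], and there is a similar bound for consolidated middleboxes [4]. Alternatively, polylogarithmic tables per port suffice if a polylogarithmic factor in throughput is given up [5], [6]. Czerner and Räcke [6] point out that, even for a known demand, it is unclear how much congestion the space restriction really costs.

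We answer this question for label-stack forwarding in which each source stores initial stacks for its own commodities.

- In symmetric networks, a $1-\epsilon$ fraction of any feasible flow can be kept with quasi-polylogarithmic table size per port and stack depth per stage (Theorem 1). For polynomially bounded capacities and $\epsilon\ge1/\mathrm{polylog}\,n$, both are $2^{O((\log\log n)^2)}$. Neither depends on the number of commodities or traffic classes.
- For $\epsilon=1/\log n$ this bound is optimal up to the constant in the exponent, even with unit capacities. So is the trade-off between polynomial tables and polylogarithmic stacks (Theorem 2 and Corollary 1).
- Both the slack $\epsilon$ and some assumption on the reverse links are necessary (Corollary 2).

The algorithm repeatedly merges paths whose ends are well connected to each other. A merged path is heavy, and a link can carry only a few paths that are heavy relative to its capacity. The switch at such a link can therefore afford to store the rest of the route. This is what bounds every individual table, even when capacities differ widely.

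Section II defines the model, and Section III presents and analyzes the algorithm. Section IV proves the lower bounds. Section V compares the results with earlier work, and Section VI concludes.

## II. Problem Formulation

### A. Network Resources and Commodities

The switches form a simple directed graph $G=(V_S,E)$ with link capacities $c(e)$. The network is *symmetric* if every link $e$ has a reverse link $\bar e$ with $c(\bar e)=c(e)$. Each of the $n_M$ middleboxes is attached to one switch and performs one function. Middlebox $m$ has capacity $g(m)$, which includes the limit imposed by its access link. It returns traffic to its switch with volume and labels unchanged. There are $n\ge2$ nodes in total, and all capacities lie in $[1,U]$. We write $\deg(v)$ for the number of neighbors of switch $v$, including middleboxes.

There are $K$ commodities $a_i=\langle s_i,t_i,d_i,z_i\rangle$. Here $s_i$ and $t_i$ are switches, $d_i$ is the demand, and $z_i$ is a sequence of at most $Z$ functions. We assume that $s_i\ne t_i$ or $z_i$ is nonempty. A walk from $s_i$ to $t_i$ is *admissible* for $a_i$ if the middleboxes it visits perform exactly $z_i$, in order. These visits cut the walk into at most $Z+1$ *legs*. Walks may repeat links, and loads count repetitions.

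A *flow* assigns rates to admissible walks. It is *feasible* if no link or middlebox is loaded beyond its capacity. Let $D^*$ be the largest $D$ such that a feasible flow gives $D\,d_i$ units to every $a_i$. This is the objective of [1], taken over all admissible walks and without memory constraints. It can be computed by a linear program with one copy of $G$ for each leg of each commodity (compare [15]).

**TABLE I: Main notations.** Logarithms are to base 2.

| Symbol | Meaning |
|---|---|
| $c(e)$, $g(m)$ | link and middlebox capacities, in $[1,U]$ |
| $K$, $Z$ | number of commodities, maximum chain length |
| $N$ | $nU/\epsilon$ |
| $L$ | $\lceil C_0\,\epsilon^{-1}\log N\rceil$, for a large absolute constant $C_0$ |
| $\eta$, $\Gamma$ | $L^{-9}$ and $L^{24}$ |

### B. Routing via Label Stacks

Every packet carries a stack of labels. A *rule* at a switch matches the top label, replaces it by a fixed and possibly empty string of labels, and forwards the packet to a fixed neighbor. A packet with an empty stack is delivered at its current switch. The *table size* of a switch is the total number of labels written in its rules, both matched and pushed.

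A stack *executes* a walk if a packet that starts with this stack follows the walk and ends with an empty stack. A concatenation of stacks executes the concatenation of their walks.

A *label-switched routing* consists of the rules and a list of *ingress entries*. An ingress entry is held at the source of a commodity. It specifies a rate and a stack that executes an admissible walk. Traffic is thus split only at its source, as in [1]. Ingress entries are counted separately from the tables. The *depth* of the routing is the largest stack that a packet ever carries.

## III. Label-Stack Routing Algorithm

Throughout this section the network is symmetric. Fix $0<\epsilon\le1/2$, an integer $k\ge1$, and a feasible flow that gives $F_i$ units to $a_i$. We may assume $k\le\lceil\log\log N\rceil$, because our bounds do not improve beyond that value. The constant $C_0$ is chosen so that $L$ exceeds the absolute constants in the load estimates below.

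Step 1 turns the flow into small weighted paths. Step 2 merges these paths, at the price of a small amount of connecting traffic. Step 3 routes the connecting traffic and stores the heavy paths in the switches. Steps 2 and 3 are repeated for increasing weights.

### A. Preliminaries

Let $\gamma=\lceil4/\epsilon\rceil$. A *weight* is a number in $[1/(\Gamma n^2),U]$ of the form $2^j(1+a/\gamma)$, with integers $j$ and $0\le a<\gamma$. There are at most $L$ weights. A link $e$ is *thin for* $w$ if $c(e)<\Gamma w$.

An *object* is a walk in $G$ together with a weight. Two kinds of objects are central.

- A *request* is a simple path with no link that is thin for its weight.
- A *stored route* is a walk whose first link is thin for its weight.

The algorithm repeatedly replaces an object by a sequence of new objects leading from its start to its end. Several old objects may share a new one, whose weight is then at least the sum of theirs. The stack of a replaced request is the concatenation of the stacks of its replacements. A stored route is executed by a single label, defined in Step 3. An object that we call a *link object* is a single link, executed by a *port label* that is simply popped. Empty walks are discarded.

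The *load* of $e$ is the total weight of the objects not yet replaced that use $e$, counted with multiplicity. The final load is an upper bound on the true traffic. We will maintain that the load is at most $2c(e)$. In particular, there are never more than $2n^4U\Gamma=N^{O(1)}$ requests.

A random variable is *small for $e$* if it lies in $[0,L^{-20}c(e)]$. The Chernoff bound gives the following. If $X$ is a sum of independent variables that are small for $e$, and $\mathrm E X\le2c(e)$, then

$$\mathrm P\big[X>\mathrm EX+\eta\,c(e)\big]\le e^{-L^2/5}.\tag{1}$$

The same holds for middleboxes. We apply (1) at most $n^2L^{O(1)}$ times. With probability at least $1-1/n$ none of these applications fails, and we assume so below.

The first lemma is the standard multiplicative weights argument [13].

**Lemma 1** *Suppose that for every probability vector $\xi$ on $J$ coordinates we can find $u\in[0,\rho]^J$ with $\xi\cdot u\le\alpha$. Then for every positive integer $T\ge(\rho/\alpha)\ln J$ we can find $T$ such vectors whose average is at most $3\alpha$ in each coordinate.*

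*Proof:* Let $S$ be the sum of the vectors found so far, and take $\xi_j$ proportional to $e^{S_j/\rho}$. Since $e^x\le1+2x$ on $[0,1]$, each step multiplies $\sum_je^{S_j/\rho}$ by at most $e^{2\alpha/\rho}$. After $T$ steps, $S_j\le\rho\ln J+2\alpha T\le3\alpha T$. ■

The second lemma groups paths into well-connected clusters by region growing [12]. Let $\mathcal P$ be a family of paths, where repeated paths and single switches are allowed. A *bridge* from $x$ to $x'$ is a sequence of members of $\mathcal P$, beginning with $x$ and ending with $x'$, in which consecutive members share a switch.

**Lemma 2** *Let $|\mathcal P|\le2^L$. In polynomial time we can partition $\mathcal P$ into clusters and find numbers $\mu_x(y)\ge0$, for $x,y\in\mathcal P$, with the following properties, where $\kappa=O(L^3)$.*

*(a) Each cluster $C$ lies in a connected subgraph $G_C$ made of members of $\mathcal P$ and their reverses. Each switch lies in $O(L)$ of these subgraphs.*

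*(b) $\sum_y\mu_x(y)\le\kappa$ for every $x$, and $\sum_x\mu_x(y)\le\kappa$ for every $y$.*

*(c) Any $x,x'$ in the same cluster have a random bridge that contains each $y$ with probability at most $\mu_x(y)+\mu_{x'}(y)$.*

*Proof:* Work in the graph whose nodes are the members of $\mathcal P$, two being adjacent if they share a switch. Let $Y$ be a connected set of $q$ nodes and let $\xi$ be a probability vector on $Y$. Give node $y$ the length $\ell_y=\lfloor q\xi_y\rfloor+1$, so that the total length is at most $2q$. Put $\theta=1/(28L)$.

Choose a root, and let $d(y)$ be the least length of a path from the root to $y$, counting both ends. For integers $j\ge1$ define

$$B_j=\{y:d(y)<j\},\qquad S_j=\{y:d(y)-\ell_y<j\le d(y)\},\qquad V_j=\sum_{i\le j}|S_i|.$$

Then $S_j$ separates $B_j$ from the other nodes, $V_1=1$, and $V_j$ is at most the total length of $B_j\cup S_j$. Take the first $j$ with $|S_j|\le\theta V_j$. Until then $V_j$ grows by a factor of at least $e^\theta$ per step, so $j\le r_0$ for some $r_0=O(L^2)$. Delete $S_j$, set the ball $B_j$ aside, and repeat on the remaining nodes. In total at most $2\theta q$ nodes are deleted. What remains is a set of mutually nonadjacent connected balls of radius at most $r_0$.

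If every ball has at most $0.9q$ nodes, call the outcome a *split* of $Y$. Otherwise, join every ordered pair of nodes in the largest ball by a bridge through its root, of length at most $2r_0$. Let $u(y)$ be the number of these bridges that contain $y$, divided by $q$. Then $u(y)\le q$. Also $\xi\cdot u\le2r_0$, because $\xi_y\le\ell_y/q$. Running Lemma 1, we either meet a split or obtain a list of large balls over which the average of each $u(y)$ is at most $6r_0$.

In the second case, let $C$ be the set of nodes that lie in at least $80\%$ of the listed balls. Markov's inequality gives $|C|\ge q/2$. Any $x,x''\in C$ lie together in at least $60\%$ of the balls. Let $\omega(x,x'')$ be their bridge in a uniformly random one of those balls. Define $\mu_x(y)$ as the probability that $y\in\omega(x,x'')$ when $x''$ is uniform in $C$. Then

$$\sum_y\mu_x(y)\le2r_0,\qquad\sum_{x\in C}\mu_x(y)\le\frac2q\cdot\frac1{0.6}\cdot6r_0q=20r_0 .$$

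Following $\omega(x,x'')$ and then the reverse of $\omega(x',x'')$ gives (c). Make $C$ a cluster, and let $G_C$ be the union of the members of $Y$ and their reverses.

Start with the connected components and recurse after every split. The recursion has depth at most $7L$, so at most half of the nodes are deleted. The resulting clusters therefore cover a quarter of $\mathcal P$, and their subgraphs $G_C$ share no switch. Repeat on the uncovered members. After $O(L)$ repetitions all members are covered, which gives (a) and (b). ■

Let $\hat\mu_x(e)$ be the sum of $\mu_x(y)$ over the members $y$ that use $e$ or $\bar e$. By (b),

$$\hat\mu_x(e)\le\kappa,\qquad\sum_x\hat\mu_x(e)\le\kappa\,\big|\{y:y\text{ uses }e\text{ or }\bar e\}\big|.\tag{2}$$

To *join* a switch on $x$ to a switch on $x'$, draw the bridge in (c). Then take a simple path between the two switches in the union of the bridge and its reverse. This path uses $e$ with probability at most $\hat\mu_x(e)+\hat\mu_{x'}(e)$.

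### B. Step 1: From Flows to Requests

Remove cycles so that all legs are simple paths. Divide $a_i$ into $\lceil4\Gamma(Z+1)F_i\rceil$ *parts* of equal rate. Each part independently picks a walk of $a_i$, with probability proportional to the rate of that walk. By (1), all link and middlebox loads are at most $1+\eta$ times capacity. The middlebox visits never change after this point.

For each ordered pair of distinct switches, pack the legs of the parts that run between them into bins of total rate at most $1/(2\Gamma)$. Do this so that all bins but one have rate at least $1/(4\Gamma)$. Each bin adopts the path of one of its legs, chosen with probability proportional to rate. Expected loads are unchanged, so (1) applies again.

Finally, round the rate of each bin up to a weight. This weight is at most $1/\Gamma$, so the bin is a request. The load of $e$ is now at most

$$(1+\epsilon/4)(1+2\eta)\,c(e)+2/\Gamma\le(1+\epsilon/2)\,c(e).\tag{3}$$

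### C. Step 2: Merging Requests

A *bundle* is a family of requests with a common weight. Set

$$B=\lceil18\kappa/\eta\rceil,\qquad T=\lceil(12\kappa/\eta)\ln n\rceil,\qquad A=(TB^2)^{1/3}.$$

All three are $L^{O(1)}$. Consider a bundle of $p$ paths. Let $\nu(e)$ be the number of them that use $e$ or $\bar e$, and put $\sigma=Ap^{2/3}$.

A *cutting* removes fewer than $B$ links from each path, leaving at most $B$ *pieces*. It divides the pieces into at most $L$ families and applies Lemma 2 to each family. A cluster is *large* if it has more than $\sigma$ pieces, and *small* otherwise.

Suppose that a path $P$ has a piece in a large cluster. Let $x_P$ and $x'_P$ be its first and last such pieces, which may coincide. The *middle* of $P$ runs from the start of $x_P$ to the end of $x'_P$. The *charge* of $P$ is $\chi_P=\hat\mu_{x_P}+\hat\mu_{x'_P}$. All other paths have no middle and zero charge.

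**Lemma 3** *We can find $T$ cuttings over which the average of $\sum_P\chi_P(e)$ is at most $\eta\,\nu(e)$ for every $e$.*

*Proof:* We use Lemma 1 with one coordinate for each pair $\{e,\bar e\}$ with $\nu(e)>0$, and with $u(e)=\sum_P\chi_P(e)/\nu(e)$. By (2), $u(e)\le2\kappa$.

Given $\xi$, assign length $\ell(e)=\xi_e/\nu(e)$ to $e$ and $\bar e$. The lengths of the $p$ paths sum to 1. Let $\lambda_P$ be the least number of the form $2^j/p$, with integer $j\ge0$, that is at least $\ell(P)$. Then $\sum_P\lambda_P\le3$, and $\lambda_P$ takes at most $L$ values.

Walk along $P$, removing a link whenever keeping it would make the current piece longer than $\lambda_P/B$. Fewer than $B$ links are removed. Form one family of pieces for each value of $\lambda_P$.

If $x$ is a piece of $P$, every piece in its family has length at most $\lambda_P/B$. Hence $\sum_e\ell(e)\hat\mu_x(e)\le\kappa\lambda_P/B$, where the sum is over the coordinates. It follows that $\xi\cdot u\le6\kappa/B\le\eta/3$. Apply Lemma 1 with $\rho=2\kappa$ and $\alpha=\eta/3$. ■

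Every bundle has a *level*. A bundle of weight $w$ is *processed* as follows.

1. Each path independently picks one of the $T$ cuttings uniformly at random. Its removed links outside its middle become link objects. Its pieces outside its middle all lie in small clusters. For each cutting and each small cluster, these pieces form a bundle of the next level.

2. The *key* of a middle consists of its cutting and the clusters of $x_P$ and $x'_P$. There are at most $T(pB/\sigma)^2=\sigma$ keys. Pair up middles with equal keys, leaving at most one per key. The unpaired middles form one bundle of the next level.

3. In each pair, a fair coin selects a *carrier*, whose weight becomes $2w$. The other middle is replaced by a path joining its start to the carrier's start, then the carrier, then a path joining the carrier's end to its own end. The two joining paths are called *connectors*. They are requests of weight $w$, since they use only links of the bundle and their reverses.

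4. Cut each carrier just before its first link that is thin for $2w$. The suffix is a stored route of weight $2w$. If there is no such link, the prefix is the whole carrier. The prefixes form the *successor* bundle, which has weight $2w$ and the same level.

Every bundle created at the next level has at most $Ap^{2/3}$ paths. Starting from $p_0\le N^{O(1)}$ paths at level 0, a bundle of level $i$ therefore has at most $A^3p_0^{(2/3)^i}$ paths. Choose $k'=O(k)$ so that this is at most $A^3N^{2^{-k}}$ for $i=k'$.

Bundles of level $k'$ are not processed. Each of their paths gets a private label and one rule, of size at most 2, at each switch that it leaves. All other bundles are processed in *generations*: one generation processes every bundle that exists at its start, using independent random choices.

**Lemma 4** *Start from one bundle of level 0.*

*(a) The connectors have total load at most $12L\eta\,c(e)$. The load of all other objects grows by at most $2L\eta\,c(e)$.*

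*(b) The private labels take table size at most $N^{2^{-k}}L^{O(k)}$ at each switch.*

*(c) If every connector gets a stack of $O(L^2)$ labels, then every request of the initial bundle gets a stack of at most $\beta=L^{O(k)}$ labels.*

*Proof:* Each new bundle has a higher level or a larger weight than its parent. There are thus at most $k'+L\le2L$ generations.

(a) Fix a generation, and sum $w\chi_P(e)$ over all paths of all its bundles, each under its chosen cutting. By Lemma 3, the mean is at most $\eta$ times the combined load of $e$ and $\bar e$, hence at most $4\eta c(e)$. A nonzero term is at most $2\kappa w\le2\kappa c(e)/\Gamma$, so it is small for $e$. By (1), the sum is at most $5\eta c(e)$.

Given the cuttings and the coins, this sum bounds the expected load of the new connectors. Each pair contributes at most $2w$, which is small for $e$. So the new connectors have load at most $6\eta c(e)$.

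The coin of a pair preserves the expected load of its two middles. By (1), the load of the other objects grows by at most $\eta c(e)$. Summing over the generations proves (a).

(b) The paths of a new bundle are subpaths of those of its parent. By Lemma 2(a), processing a bundle creates $O(TL^2)$ next-level bundles that contain a given switch $v$. A bundle and its iterated successors number at most $L$. Hence $v$ lies in at most $O(TL^3)^{k'}=L^{O(k)}$ bundles of level $k'$, and each has at most $A^3N^{2^{-k}}$ paths.

(c) Let $b_i$ be the largest stack length of a request at level $i$, so that $b_{k'}\le1$. One processing step replaces a request by at most $B$ link objects, $B$ requests of the next level, two connectors, one stored route, and *one* request in the successor bundle. The last term recurs at most $L$ times. Thus $b_i\le L\,(B+Bb_{i+1}+O(L^2))$, and $b_0=L^{O(k)}$. ■

### D. Step 3: Routing Connectors and Storing Routes

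The connectors have very little load, so we can afford to multiply it by a power of $L$. We use the following form of Beneš's theorem [14]: every permutation of $\{0,1\}^d$ can be routed in the $d$-dimensional hypercube on paths of at most $2d$ edges, with each directed edge used at most twice.

**Lemma 5** *Connectors with total load at most $12L\eta\,c(e)$ can be given stacks of $O(L^2)$ labels. This adds $O(L^6\eta)\,c(e)$ to the load and $L^{O(1)}\deg(v)$ to the table size, not counting the rules for stored routes. Every new stored route has at least twice the smallest weight of a connector.*

*Proof:* We work in rounds. A round replaces each connector by $O(L)$ labels and at most one new connector, of at least twice the weight. There are therefore at most $L$ rounds.

*Batches.* For a connector of weight $w$, let $W$ be the least number $2^jw$ for which it has a thin link. Then $W\ge2w$, and all its links have capacity at least $\Gamma W/2$. Apply Lemma 2 separately to the connectors of each *type* $(w,W)$. There are at most $L^2$ types. Divide each cluster into at most $L$ *batches* whose sizes are powers of two. Put $h=W/w$.

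*Tours.* For each cluster $C$, fix a tour around a spanning tree of $G_C$, using each tree link once in each direction. Identify each switch with its first position on the tour. For each position, each direction and each $i<L$ for which the move stays on the tour, install a label meaning "advance $2^i$ steps". Its rule forwards the packet one step and pushes the labels that advance successively by $1,2,\dots,2^{i-1}$ steps.

Any segment of the tour, in either direction, is then executed by at most $L$ labels, and executing one of these labels needs depth at most $L$. By Lemma 2(a), all tours together take table size $L^{O(1)}\deg(v)$.

*Small batches.* If a batch has at most $h$ members, replace each member by the tour segment between its ends.

*Large batches.* Otherwise the batch has $2^dh$ members, with $d\ge1$. Sort them by the tour position of their starts, and cut the list into consecutive *in-groups* of size $h$, indexed by $u\in\{0,1\}^d$. Form *out-groups* in the same way from their ends.

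Independently choose uniform representatives $P_u$ of in-group $u$ and $P'_u$ of out-group $u$. Let $e_u$ be the first link of $P_u$ that is thin for $W$, and let $v_u$ be its tail. Create the following objects:

- a new connector of weight $W$, namely the prefix of $P_u$ up to $v_u$;
- for each directed hypercube edge $(u,u')$, a stored route of weight $2W$, consisting of $e_u\bar e_u$ and a path joining $v_u$ on $P_u$ to $v_{u'}$ on $P_{u'}$;
- an *exit*, which is a stored route of weight $2W$ consisting of $e_u\bar e_u$ and a path joining $v_u$ on $P_u$ to the end of $P'_u$.

The batch defines an $h$-regular bipartite multigraph between in-groups and out-groups. Split it into $h$ permutations and route each one in the hypercube.

A member of in-group $u$ and out-group $u'$ now travels as follows. It follows the tour to the start of $P_u$, and the new connector to $v_u$. It takes at most $2d$ stored routes to $v_{u'}$, then the exit of $u'$, and finally the tour to its own end. Each hypercube edge carries weight at most $2hw=2W$. Each new connector and each exit carries exactly $W$. The assigned weights are therefore valid.

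*Loads.* The new connectors have expected load at most that of the old ones. By (1), the load of the connectors stays below $13L\eta\,c(e)$ in every round.

The tour intervals spanned by different in-groups of a batch share no step, and the same holds for out-groups. So a batch puts tour load at most $4W\le8c(e)/\Gamma$ on $e$. Only $O(L^4)$ batches have $e$ on their tour, so the total is at most $\eta c(e)$.

Divide the stored routes into at most $2L+1$ classes: one for each hypercube coordinate and direction, and one for the exits. Within a class the routes are independent, because they involve distinct representatives and separately drawn bridges. Each contributes at most $4W\le8c(e)/\Gamma$, which is small for $e$.

A connector belongs to at most two groups and represents each with probability $1/h$. By (2), the expected load of a class is at most $4\kappa+2$ times the combined connector load on $e$ and $\bar e$. This is $O(L^4\eta)c(e)$. Applying (1) to each class and summing over classes and rounds gives $O(L^6\eta)c(e)$. ■

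It remains to implement the stored routes. Write a stored route of weight $w'$ as

$$e_1S_1\,e_2S_2\cdots e_jS_j,$$

where $e_1,\dots,e_j$ are all the occurrences of links that are thin for $w'$. Shorten each $S_i$ to a simple path. Replace the route by the link objects $e_i$ and the requests $S_i$, all of weight $w'$. This does not increase the load.

At the tail of $e_i$, install a rule for a fresh label $\alpha_i$. It forwards on $e_i$ and replaces $\alpha_i$ by the stack of $S_i$ followed by $\alpha_{i+1}$. For $i=j$ the last label is omitted. The stack of $S_i$ is filled in when that request has been served. The single label $\alpha_1$ then executes the route.

---
**Algorithm 1:** Label-Stack Routing

**Input:** a feasible flow, $\epsilon$ and $k$.

1. Create the initial requests by Step 1.
2. For each weight $w$ in increasing order, run one *phase*:
   - Put the waiting requests of weight $w$ into one bundle of level 0, and run Step 2.
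   - Route the resulting connectors by Lemma 5.
   - Implement the stored routes of this phase. Their requests $S_i$ have weight at least $2w$ and wait for later phases.
3. Give each part the stacks of the bins of its legs, separated by labels that forward to its middleboxes. Multiply its rate by $1-\epsilon$.
4. Keeping the rules and stacks fixed, replace the rates by a basic feasible solution with the same total for each commodity.
---

**Theorem 1** *Consider a symmetric network with capacities in $[1,U]$. Let $0<\epsilon\le1/2$, let $k\ge1$ be an integer, and let $N=nU/\epsilon$ and $L=\Theta(\epsilon^{-1}\log N)$. For every feasible flow, giving $F_i$ units to $a_i$, there is a feasible label-switched routing that gives $(1-\epsilon)F_i$ units to every $a_i$ and has*

*(a) table size at most $\big(\deg(v)+N^{2^{-k}}\big)L^{O(k)}$ at every switch $v$;*

*(b) depth at most $(Z+1)L^{O(k)}$;*

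*(c) at most $K+|E|+n_M$ ingress entries, of which at most $\lceil(Z+1)F_iL^{O(1)}\rceil$ belong to $a_i$.*

*Algorithm 1 finds it with probability at least $1-1/n$, in time polynomial in the input size, $U$ and $1/\epsilon$.*

*Proof:* There are at most $L$ phases. By Lemmas 4 and 5, they add $O(L^7\eta)c(e)\le\epsilon c(e)/2$ to the load in total. With (3), the load never exceeds $(1+\epsilon)c(e)$. This justifies, by induction, the bound $2c(e)$ used throughout. Middlebox loads are at most $(1+\eta)g(m)$. Multiplying all rates by $1-\epsilon$ therefore gives a feasible routing.

(a) Port labels and middlebox labels take $\deg(v)$ rules. Private labels and tour labels are bounded by Lemmas 4 and 5.

Each rule of a stored route that forwards on $e$ corresponds to its own link object on $e$, of weight greater than $c(e)/\Gamma$. The final load is at most $2c(e)$, so there are at most $2\Gamma$ such rules over all phases. Each has size at most $\beta+2$. Stored routes thus take table size at most $2\Gamma(\beta+2)\deg(v)$.

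(b) A request that starts a phase has a stack of at most $\beta$ labels. Executing a port, private or tour label needs depth at most $L$. Executing a stored route keeps one label underneath the stack of a request from a later phase. By induction over the phases, any of these requests is executed with depth at most $L(\beta+L+1)$. An ingress stack has at most $(Z+1)(\beta+1)$ labels, and (b) follows.

(c) Commodity $a_i$ has at most one entry per part. The linear system in line 4 has $K$ equations and $|E|+n_M$ capacity inequalities. A basic feasible solution therefore has at most $K+|E|+n_M$ positive rates.

Since $\sum_iF_i\le(|E|+n_M)U$, the number of parts is polynomial. So are the numbers of objects, generations and rounds, and each operation takes polynomial time. ■

Take an optimal flow and $k=\lceil\log\log N\rceil$. We obtain $D\ge(1-\epsilon)D^*$ with table size $Q\deg(v)$ and depth $Q(Z+1)$, where

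$$Q=(\epsilon^{-1}\log N)^{O(\log\log N)}.$$

A commodity of rate at most $1/(4\Gamma(Z+1))$ has a single ingress entry and is not split. Because every commodity keeps the same fraction of its rate, the theorem also applies to other objectives, such as total throughput.

## IV. Worst-Case Evaluation

We now show that the exponent $\log\log N$ cannot be avoided. The hard networks are a variant of the nested graphs of Abboud, Bodwin and Pettie [10]. A throughput bound requires uniform link loads and an estimate of the *average* detour, so we give the construction and its analysis in full.

### A. Hard Networks

Fix an odd integer $t=2r-1\ge3$ and an integer $q\ge t$. We define undirected graphs $H_i$ with edge lengths. Each has $q_i$ numbered inputs, $q_i$ numbered outputs, and $P_i$ *critical paths* from inputs to outputs.

The graph $H_0$ is a star with $q_0=q$ inputs and $q$ outputs. Its edges have length 0, and all $q^2$ input-output paths are critical.

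To build $H_i$, put $M=q_{i-1}^3$ and $\mathbf v_a=(a,a^2)\in\mathbb Z_M^2$. There are columns $0,\dots,2r$, each with one *site* for every $y\in\mathbb Z_M^2\times\mathbb Z_M^2$. A site in columns $1,\dots,t$ holds a copy of $H_{i-1}$. A site in column $0$ or $2r$ is a single vertex, which plays the role of every input and output of a copy. These vertices are the inputs and outputs of $H_i$, respectively, so $q_i=q_{i-1}^{12}$. Add the following *top edges*, each of length $t^{i-1}$.

- For even $j<2r$, join input $a$ at $(j,y)$ to input $a$ at $(j+1,\,y+(\mathbf v_a,0))$.
- For odd $j$, join output $b$ at $(j,y)$ to output $b$ at $(j+1,\,y+(0,\mathbf v_b))$.

Take an input of $H_i$ and a critical path $\pi'$ of $H_{i-1}$, from input $a$ to output $b$. They define a critical path of $H_i$, which uses top edges numbered $a,b,a,b,\dots$. It crosses $t$ copies along $\pi'$, alternately forward and backward. Hence $P_i=q_iP_{i-1}\le q^{2\cdot12^i}$. By induction, each critical path has at most $4t^i$ edges and has length $\Delta_i=i(t+1)t^{i-1}$.

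We need four facts.

**(F1)** The vertices have heights, $0$ at inputs and $\Delta_i$ at outputs, such that the ends of every edge differ in height by its length. To see this, stack the columns in order and invert the copies in even columns. An input-output walk $X$ therefore has *excess* $\mathrm{ex}(X)=\text{length}(X)-\Delta_i$ equal to twice its total descent.

**(F2)** Suppose that a walk between the ends of a critical path never descends a top edge. Then it uses the same top edges as that path. Indeed, its $r$ top edges leaving even columns satisfy $\sum_j\mathbf v_{a_j}=r\mathbf v_a$ modulo $M$. All coordinates of these sums lie in $[1,M]$, so equality holds over the integers. This gives $\sum_j(a_j-a)^2=0$. The same argument applies to $b$.

**(F3)** Each critical path of each copy lies on exactly one critical path of $H_i$. By (F2) and induction, a critical path is determined by its ends. Consequently, a critical path is also determined by any two of its consecutive top edges.

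**(F4)** The number of critical paths through any edge is a positive multiple of $q$. Every input or output of $H_0$ lies on $q$ critical paths, and every input or output of $H_i$ lies on $P_{i-1}$. A top edge inherits the count of the corresponding input or output of $H_{i-1}$. Edges inside copies keep their counts, by (F3).

### B. Lower Bounds

**Lemma 6** *Let $\mathcal T$ be a set of walks in $H_i$, and let $S$ be a set of critical paths. For each $\pi\in S$, let $X_\pi$ be a walk between the ends of $\pi$ that is a concatenation of $b_\pi$ members of $\mathcal T$, each taken in either direction. Then*

$$\sum_{\pi\in S}\Big(\mathrm{ex}(X_\pi)+\frac{2^ib_\pi}{t}\Big)\ge t^{i-1}\big(|S|-3|\mathcal T|\big).$$

*Proof:* For $i=0$ this follows from $b_\pi\ge1$. For $i\ge1$, divide $S$ into three sets.

Let $S_1$ contain the paths $\pi$ for which $X_\pi$ descends a top edge. By (F1), each contributes at least $t^{i-1}$. Every other $X_\pi$ uses exactly the top edges of $\pi$, by (F2).

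Let $S_2$ contain the remaining paths for which some member of $\mathcal T$ in the concatenation has at least two top edges. By (F3), that member determines $\pi$. So $|S_2|\le|\mathcal T|$.

Let $S_3$ be the rest. Take each member of $\mathcal T$ with at most one top edge, and delete that edge if there is one. This leaves at most two walks, each inside one site. Let $\mathcal T_C$ be the set of resulting walks in copy $C$, so that $\sum_C|\mathcal T_C|\le2|\mathcal T|$.

For $\pi\in S_3$, the walk $X_\pi$ crosses $t$ copies, each between the ends of an inner critical path. These crossings use at most $2b_\pi$ inner walks in total, and their excesses sum to $\mathrm{ex}(X_\pi)$. By (F3), different paths $\pi$ give different inner critical paths in any one copy. Apply the induction hypothesis in every copy. The contribution of $S_3$ is at least

$$t^{i-2}\big(t|S_3|-6|\mathcal T|\big)\ge t^{i-1}\big(|S_3|-2|\mathcal T|\big).$$

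Adding the contribution of $S_1$ and using $|S_2|\le|\mathcal T|$ completes the proof. ■

**Theorem 2** *Let $k,R\ge1$ be integers and $0<\epsilon\le1/(32k)$. There is a symmetric instance with unit capacities, no middleboxes, and at most $(12R\epsilon^{-k})^{2\cdot12^k}$ switches that has the following property. Every feasible label-switched routing with $D\ge(1-\epsilon)D^*$ and at most $R\deg(v)$ rules at each switch $v$ has depth at least*

$$\tfrac14\,(32k\epsilon)^{-k}.$$

*This holds regardless of the number of ingress entries.*

*Proof:* Let $t$ be the largest odd integer with $t+1\le1/(8k\epsilon)$. Then $t\ge3$ and $t\ge1/(16k\epsilon)$. Put $q=96Rt^k\le12R\epsilon^{-k}$.

Replace each edge of $H_k$ that lies on $\nu$ critical paths by $\nu/q$ parallel two-hop paths through new switches. This is possible by (F4). Every hop is a pair of opposite unit-capacity links. One hop of each new path gets the length of the edge, and the other gets length 0. Contracting the latter hops maps walks in the network to walks in $H_k$ of the same length.

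The degrees sum to at most $16t^kP_k/q=P_k/(6R)$. This bounds the number of switches as claimed. It also shows that there are at most $P_k/6$ rules.

For each critical path, create a commodity of demand $1/q$ in each direction. Routing along the critical paths fills every link exactly, so $D^*\ge1$. The lengths of all directed links sum to $2P_k\Delta_k/q$.

Consider a feasible routing with $D\ge1-\epsilon$. For each critical path $\pi$, let $X_\pi$ be the shortest walk used by either of its two commodities. Weighting the capacity constraints by length gives

$$\sum_\pi\frac{2(1-\epsilon)}q\,\text{length}(X_\pi)\le\frac{2P_k\Delta_k}{q}.$$

The average excess is therefore at most $2\epsilon\Delta_k\le t^{k-1}/4$.

When a label of an ingress stack reaches the top, the rule that it matches determines the walk followed until that label and all its replacements are gone. Let $\mathcal T$ consist of these walks, at most one per rule. If the depth is $b$, every $X_\pi$ is a concatenation of at most $b$ members of $\mathcal T$. Lemma 6, with $|\mathcal T|\le P_k/6$, gives

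$$\frac{t^{k-1}}4+\frac{2^kb}{t}\ge\frac{t^{k-1}}2 .\tag{4}$$

Hence $b\ge\frac14(t/2)^k\ge\frac14(32k\epsilon)^{-k}$. ■

**Corollary 1** *Consider symmetric instances with at most $n$ nodes and capacities in $[1,n]$, for large $n$, and require $D\ge(1-\epsilon)D^*$.*

*(a) Let $2^{-\sqrt{\log n}}\le\epsilon\le1/\log n$. The least $Q$ such that table size $Q\deg(v)$ and depth $Q(Z+1)$ always suffice is $(1/\epsilon)^{\Theta(\log\log n)}$.*

*(b) Let $\epsilon=1/\log n$ and fix $0<\delta\le1/48$. With table size $n^\delta\deg(v)$, the least depth per leg that always suffices is $(\log n)^{\Theta(\log(1/\delta))}$.*

*Proof:* In both parts $N\le n^3$ and $L=\epsilon^{-O(1)}$. The upper bounds follow from Theorem 1, with $k=\lceil\log\log N\rceil$ for (a) and $k=\lceil\log(6/\delta)\rceil$ for (b).

For the lower bound in (a), use Theorem 2 with $k=\lfloor\frac18\log\log n\rfloor$ and $R=\lceil\epsilon^{-k}\rceil$. Since $12^k\le(\log n)^{0.45}$, the network has at most $n$ switches. Either $Q>R$, or $Q\ge\frac14(32k\epsilon)^{-k}\ge\epsilon^{-k/2}$.

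For (b), use $R=\lceil n^\delta\rceil$ and $k=\lfloor\log_{12}(1/(4\delta))\rfloor$. The network then has at most $n^{1/2+o(1)}$ switches. ■

**Corollary 2** *For large $n$, there are unit-capacity instances with at most $n$ switches in which $n^{1/50}\deg(v)$ rules per switch force depth $\Omega(n^{1/50})$ in each of two cases: (a) the network is symmetric and $D=D^*$ is required; (b) links are one-way, $D^*\ge1$, and only $D>0$ is required.*

*Proof:* Use the network of Theorem 2 with $k=1$, $R=\lceil n^{1/50}\rceil$ and an odd $t\in[R,R+1]$. It has at most $(96Rt)^{24}\le n$ switches. For (b), keep only the links and commodities directed along the critical paths.

Every $X_\pi$ has zero excess. In (a) this follows from the capacity inequality with $\epsilon=0$, and in (b) from (F1). Dropping the first term of (4) gives $b\ge t/4$. ■

## V. Related Work

The formulations in [1] and [2] charge one rule per path and switch, and optimize against given table sizes. Our results do not approximate that integer program. They bound the memory that is needed once rules can be shared through labels.

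Applegate and Thorup [3] preserve all link loads with a number of labels equal to the number of nodes plus links. Gushchin, Walid and Tang [4] extend this approach to consolidated middleboxes, with a bound linear in the numbers of links, destinations and classes. These schemes use very shallow stacks and need no symmetry. At the other extreme, source routing needs only port labels, but its headers grow with the path length [17]. Gupta, Kumar and Rastogi [7] initiated the study of label count versus stack depth, for shortest and nearly shortest paths. Our tour labels are a simple doubling scheme of the kind they study on the line.

Räcke and Schmid [5] obtained compact routing with a polylogarithmic congestion guarantee. Czerner and Räcke [6] extended it to weighted graphs, with ratio $O(\log^6n\log^3U)$. Their schemes are oblivious, and a header depends only on the destination. Ours needs the demands and per-commodity ingress entries, and in return loses only a factor $1-\epsilon$. The hypercube in Lemma 5 follows their approach to routing inside well-connected clusters.

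The closest technique is that of Haeupler et al. [9]. Building on Cohen's hopsets [8] and on low-step flow emulators [16], they construct flow shortcuts with $1+\epsilon$ length slack and $n^{o(1)}$ congestion slack and step count. They then reduce the congestion by multiplicative weights. Step 2 takes from [8] and [9] the idea of recursing on small clusters and jumping from the first large cluster to the last. The aim of [9] is a parallel flow algorithm, and its guarantees concern total work and depth, not the state at individual switches. Our per-switch bound comes from merging paths in pairs, so that only one request recurs at each level, and from storing routes at thin links.

The nested graphs of Section IV and the idea of charging a long shortcut to a unique critical path are due to Abboud, Bodwin and Pettie [10], who prove worst-pair lower bounds for hopsets. The one-way case of Corollary 2 is in the spirit of Hesse [11].

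## VI. Conclusion

In symmetric networks with known demands, label stacks achieve nearly optimal service-chain throughput with quasi-polylogarithmic table size per port and depth per stage. For capacities in $[1,n]$ and $\epsilon=1/\log n$, the worst-case requirement is $2^{\Theta((\log\log n)^2)}$.

The result is asymptotic, and its exponents are far too large for current hardware. The running time is polynomial in $U$ rather than $\log U$, and a large commodity may need many ingress entries at its source. For constant $\epsilon$ our bounds do not match, and it remains open whether polylogarithmic tables and stacks suffice there. The lower bounds concern label-stack forwarding and leave open switches that compute arbitrary functions of the header.
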